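# Translation-Invariant Difference Schemes for Bellman Equations as Linear Programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A translation-invariant difference scheme for a periodic elliptic Bellman equation is a generalized linear complementarity problem. We ask whether such a scheme can have order $r\ge3$ and be solved, on fine grids and for all right-hand sides, by a linear program with a single objective. This is shown to be possible for every finite family of diffusion matrices with eigenvalues in $[1,\kappa]$ if and only if $\kappa$ is below a threshold given by zeros of Jacobi polynomials. The same threshold governs the discrete comparison principle. In the plane it is $17+12\sqrt2$ for orders 3 and 4, $13+6\sqrt5$ for orders 5 and 6, and $(139+80\sqrt3)/11$ for all higher orders.

---

We are concerned with the problem of finding $x$ in $R^n$ such that

$$F(x):=\min_{1\le i\le k}\,(M^ix+q^i)=0, \tag{1}$$

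where the $M^i$ are $n\times n$ matrices and the minimum is taken componentwise. Mangasarian [14] treated this generalized linear complementarity problem, which includes that of Cottle and Dantzig [9], by means of the linear program

$$\text{Minimize } p^Tx\quad\text{subject to}\quad M^ix+q^i\ge0,\quad i=1,\dots,k. \tag{2}$$

He gave conditions under which every solution of (2) is a root of (1), and he asked how far they reach. In the form that does not involve the $q^i$, the conditions are

$$M^iQ=Z^i,\qquad p=\sum_i(M^i)^Ts^i,\qquad \sum_i(s^i)^TZ^i>0,\qquad s^i\ge0. \tag{3}$$

Here the $Z^i$ are Z-matrices, that is, their off-diagonal elements are nonpositive. For the related hidden Z-matrices see [10,15]. In the ordinary complementarity problem one of the $M^i$ is the identity, so $Q$ must itself be a Z-matrix. In (1) it can be any matrix. We ask what this freedom is worth for an important source of systems (1), the difference approximations of the Bellman equation

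$$\min_{1\le i\le k}\,\big(u-a^i:D^2u-f^i\big)=0\quad\text{on } R^d/Z^d. \tag{4}$$

The $a^i$ are symmetric positive definite matrices, $a:D^2u=\sum a_{\mu\nu}\partial_\mu\partial_\nu u$, and $d\ge2$ throughout.

The choice $Q=I$ gives the monotone schemes, on which the classical convergence theory rests [1]. They exist for all positive definite $a^i$ if wide stencils are allowed [4,16], but their order is at most two [17]. Higher order has been obtained by filtering [3,12] and, under the Cordes condition, by Galerkin methods [5,19]. A recent convergence theory for nonmonotone schemes is given in [2]. For a single linear equation, Bramble and Hubbard [6] and Lorenz [13] obtained fourth order together with a nonnegative inverse by factoring the matrix into M-matrices. We borrow that idea, but for (1) the right-hand factor has to be the same for all $i$.

Our principal result, Theorem 1, determines exactly the range of ellipticity in which translation-invariant schemes of a given order can be solved by (2). The negative half holds for stencils of any width and sign and for any $p$. It is therefore also an order barrier for the comparison principle in nonmonotone schemes. We know of no earlier barrier of this kind. The change of unknowns $x=Qz$ in the positive half is akin to Collatz's Mehrstellen method [8] and to Butcher's effective order [7].

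To state the result, let $h=1/N$ and $n=N^d$, and index vectors by $j\in(Z/NZ)^d$. Let $e$ be the vector of ones, and write $a(\theta)=\theta^Ta\theta$. A *stencil* is a finitely supported real function $W$ on $Z^d$. It acts by $(Wx)(j)=\sum_yW(y)x(j+y)$, and its symbol is $\hat W(\theta)=\sum_yW(y)\exp(\iota\,y\cdot\theta)$, where $\iota^2=-1$. A *scheme of order $r$* for constant matrices $a^1,\dots,a^k$ consists of stencils $W^0,\dots,W^k$, independent of $h$, such that

$$\hat W^0(\theta)=1+O(|\theta|^r),\qquad \hat W^i(\theta)=a^i(\theta)+O(|\theta|^{r+2}),\quad i=1,\dots,k. \tag{5}$$

It turns (4) into (1), with $M^i=W^0+h^{-2}W^i$ and $q^i(j)=-f^i(hj)$. Note that $M^ie=e$ and $e^TM^i=e^T$.

We call a scheme *LP-solvable* at mesh $h$ if there is a $p$ such that, for all $q^1,\dots,q^k$, the program (2) is solvable and each of its solutions is a root of (1). It has the *comparison property* at mesh $h$ if, for all $q^1,\dots,q^k$, the inequality $F(x)\ge F(x')$ implies $x\ge x'$. Let $A_\kappa$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1,\kappa]$.

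For integers $l\ge1$ and $1\le b\le d-1$ put $w_b(t)=t^{b/2-1}(1-t)^{(d-b)/2-1}$ and

$$\tau_{l,b}=\min_g\ \int_0^1t\,g\,w_b\,dt\Big/\int_0^1g\,w_b\,dt, \tag{6}$$

where $g$ ranges over the nonzero polynomials of degree at most $l$ that are nonnegative on $[0,1]$. This is an extremal problem of Chebyshev [20, §7.72]. Its value is the smallest zero of the Jacobi polynomial of degree $\lfloor l/2\rfloor+1$ on $[0,1]$, with weight $w_b$ for even $l$ and $(1-t)w_b$ for odd $l$. For even $l$ the minimum is attained at a square. Define

$$\gamma_l=\max_{1\le b\le d-1}\frac{b-(2l+d)\tau_{l,b}}{2l},\qquad \kappa_r=1+\Big(\max_{1\le l\le\lceil r/2\rceil}\gamma_l\Big)^{-1}. \tag{7}$$

Since $\tau_{1,b}=b/(d+2)$, we have $\gamma_1=0$. The computation in Corollary 1 shows that $\gamma_2>0$, so $\kappa_r$ is finite for $r\ge3$.

**Theorem 1.** *Let $r\ge3$ and $\kappa\ge1$. The following are equivalent.*

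(a) *$\kappa<\kappa_r$.*

(b) *Every finite family in $A_\kappa$ has a scheme of order $r$ with the comparison property for all sufficiently small $h$.*

(c) *Every finite family in $A_\kappa$ has a scheme of order $r$ that is LP-solvable for arbitrarily small $h$.*

*When* (a) *holds, the scheme in* (b) *can be chosen to satisfy* (3) *with $p=e$ and $Q\ge0$.*

The proof uses three lemmas. Let $\Sigma_{2l}$ be the convex cone generated by the forms $(y\cdot\theta)^{2l}$, $y\in R^d$. On forms of degree $2l$ use the inner product $\langle f,g\rangle=f(D)g$, for which $\langle(y\cdot\theta)^{2l},g\rangle=(2l)!\,g(y)$. The dual of $\Sigma_{2l}$ is then the cone of nonnegative forms. Thus $f$ is interior to $\Sigma_{2l}$ if and only if $\langle f,g\rangle>0$ for every nonzero nonnegative form $g$; see Reznick [18]. Below, $\int_S$ denotes the mean over the unit sphere.

**Lemma 1.** *For every form $g$ of degree $2l$,*

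$$\langle a(\theta)|\theta|^{2l-2},g\rangle=C_{l,d}\int_S g(\theta)\big((2l+d)a(\theta)-\operatorname{tr}a\big), \tag{8}$$

*where $C_{l,d}>0$. If $(\kappa-1)\gamma_l<1$, then $a(\theta)|\theta|^{2l-2}$ is interior to $\Sigma_{2l}$ for all $a\in A_\kappa$. If $(\kappa-1)\gamma_l=1$, then* (8) *vanishes for some $a\in A_\kappa$ and some nonzero nonnegative $g$.*

*Proof.* Let $X$ be a standard Gaussian vector. The left side of (8) is $\Delta^{l-1}(a:D^2g)$, which is a positive multiple of

$$E\,[a:D^2g(X)]=E\,[(a(X)-\operatorname{tr}a)\,g(X)].$$

Since $E|X|^{2l+2}=(2l+d)E|X|^{2l}$, polar coordinates give (8).

By convexity it suffices to consider extreme points $a$ of $A_\kappa$. These have the eigenvalue $\kappa$ with some multiplicity $b$, and their other eigenvalues are 1. If $b$ is $0$ or $d$, the second factor of the integrand is a positive constant. Otherwise that factor equals

$$2l+(\kappa-1)\big((2l+d)t-b\big),$$

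where $t$ is the squared length of the projection of $\theta$ on the eigenspace of $\kappa$. On the sphere, $t$ has density proportional to $w_b$.

Average $g$ over the orthogonal groups of the two eigenspaces. On the sphere it becomes a polynomial in $t$ of degree at most $l$ that is nonnegative on $[0,1]$, and every such polynomial arises in this way. Hence the least value of the integral in (8), over nonnegative $g$ with $\int_Sg=1$, is $2l-(\kappa-1)(b-(2l+d)\tau_{l,b})$. □

**Lemma 2.** *Let $K_l$ be a compact subset of the interior of $\Sigma_{2l}$, for $l=1,\dots,L$. For every sufficiently large integer $R$ there is a finite set $Y_R\subset Z^d\setminus\{0\}$, containing all nonzero lattice points with $|y|_\infty\le L$, with the following property. For any $f_l\in K_l$ there are weights $\mu(y)$ such that*

$$\sum_{y\in Y_R}\mu(y)(y\cdot\theta)^{2l}=R^{(l-1)^2}f_l(\theta),\qquad l=1,\dots,L. \tag{9}$$

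*The weights lie between two positive constants that do not depend on the $f_l$.*

*Proof.* Let $Y$ consist of the nonzero lattice points of a large cube centered at the origin. Lattice directions are dense, so by compactness we may assume that each $K_l$ is interior to the cone generated by the $(y\cdot\theta)^{2l}$, $y\in Y$. Then

$$f_l=\sum_{y\in Y}\omega_{l,y}(y\cdot\theta)^{2l}$$

with weights bounded above and away from zero. Let $\Phi_R$ be the linear map that sends an array $\omega$ to the list of forms

$$\sum_{m=1}^LR^{-(m-l)^2}\sum_{y\in Y}\omega_{m,y}(y\cdot\theta)^{2l},\qquad l=1,\dots,L.$$

As $R\to\infty$ it tends to a surjective map $\Phi$, and $\Phi\omega=(f_1,\dots,f_L)$. For large $R$, therefore, $\Phi_R$ has a right inverse $\Phi_R^+$ that is bounded in $R$. The array

$$\omega'=\omega+\Phi_R^+(\Phi-\Phi_R)\,\omega \tag{10}$$

satisfies $\Phi_R\omega'=(f_1,\dots,f_L)$ and tends uniformly to $\omega$. Place the weight $R^{1-m^2}\omega'_{m,y}$ at the point $R^{m-1}y$, adding weights at coincident points. Then (9) follows from $1-m^2+2l(m-1)=(l-1)^2-(m-l)^2$. □

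The next lemma turns LP-solvability into a statement that no longer involves $p$ or $h$.

**Lemma 3.** *Suppose that $a^1,\dots,a^k$ are not all proportional and have a scheme of order $r\ge1$ that is LP-solvable for arbitrarily small $h$. Then there are summable functions $z^1,\dots,z^k$ on $Z^d$ with the following properties.*

(i) *$z^i(y)\le0$ for all $i$ and all $y\ne0$, with strict inequality at least once.*

(ii) *$W^1z^i=W^iz^1$ for all $i$.*

(iii) *Let $G^1,\dots,G^k$ be smooth functions on $R^d$, each constant outside a ball, with $\sum_ia^i:D^2G^i=0$. Then, as $\rho\to\infty$,*

$$J(\rho):=\sum_i\sum_yz^i(y)\,G^i(y/\rho)=o(\rho^{-r}). \tag{11}$$

*If $\sum_y|y|^2|z^i(y)|<\infty$ for all $i$, then $J(\rho)=O(\rho^{-r-2})$.*

*Proof.* Fix a mesh at which the scheme is LP-solvable with objective $p$. By linear programming duality, $p=\sum(M^i)^Ts^i$ with $s^i\ge0$.

Take every $q^i$ equal to the $j$th unit vector. Then $x=0$ is feasible and is not a root, so it is not optimal. Hence some feasible $x$ has $p^Tx<0$. Let $-x$ be the $j$th column of a matrix $Q$. Doing this for each $j$, we find that the $Z^i=M^iQ$ are Z-matrices and that $p^TQ>0$. In other words, (3) holds.

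The Z-matrix $\bar Z=\sum_i\operatorname{diag}(s^i)Z^i$ has the positive column sums $p^TQ$, so it has a nonnegative inverse. In particular $Q$ is nonsingular. The vector $v=Q^{-1}e$ satisfies $\bar Zv=\sum s^i\ge0$, and so $v\ge0$. Since $e^TQv=n>0$, some column $Q_j$ has a positive sum.

Translate $j$ to the origin and put $z^i=M^iQ_j$. These vectors are nonpositive off the origin, and their sums equal $e^TQ_j>0$. After scaling,

$$\sum_{y\ne0}|z^i(y)|\le z^i(0),\qquad \max_iz^i(0)=1. \tag{12}$$

Stencils commute, so $h^2M^1z^i=h^2M^iz^1$. Let $h\to0$ along a sequence for which the $z^i$ converge at every point of $Z^d$. The limits are nonpositive off the origin and satisfy (12) and (ii).

Put $\hat z^i(\theta)=\sum_yz^i(y)\exp(-\iota\,y\cdot\theta)$. By (ii) and (5),

$$\hat z^i(\theta)=\Big(\frac{a^i(\theta)}{a^1(\theta)}+O(|\theta|^r)\Big)\hat z^1(\theta)\quad\text{for small }\theta\ne0. \tag{13}$$

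Some ratio $a^i/a^1$ is not constant. Continuity at $0$ therefore forces $\hat z^1(0)=0$, and then all $\hat z^i(0)$ vanish. Since some $z^i(0)$ equals 1, this proves (i).

If the second moments are finite, then $\hat z^i=\lambda^i(\theta)+O(|\theta|^2)$ with $\lambda^i$ linear, and (13) gives $a^1\lambda^i=a^i\lambda^1$. The form $a^1$ is irreducible over the reals and fails to divide some $a^i$. Hence $\lambda^1=0$, and $\hat z^1=O(|\theta|^2)$.

Finally write $G^i(y)=\text{const}+\int\tilde G^i(\theta)\exp(-\iota\,y\cdot\theta)\,d\theta$, with $\tilde G^i$ rapidly decreasing. The hypothesis on the $G^i$ says that $\sum_ia^i(\theta)\tilde G^i(\theta)=0$. Because $\hat z^i(0)=0$,

$$J(\rho)=\sum_i\int\tilde G^i(\theta)\,\hat z^i(\theta/\rho)\,d\theta .$$

Fix a small $\varepsilon>0$. The region $|\theta|>\varepsilon\rho$ contributes less than any power of $1/\rho$. In the remaining region the leading terms of (13) cancel, leaving at most a constant times

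$$\rho^{-r}\int|\theta|^r\,|\hat z^1(\theta/\rho)|\sum_i|\tilde G^i(\theta)|\,d\theta .$$

Dominated convergence gives (11), and $\hat z^1=O(|\theta|^2)$ gives the last assertion. □

We also need an identity for a smooth symmetric matrix field $H$ on $R^d$. Put

$$A(t)=\int_S\theta^TH(t\theta)\theta,\qquad T(t)=\int_S\operatorname{tr}H(t\theta).$$

For $\varphi$ smooth with compact support in $(0,\infty)$, the integral of $\varphi(|y|)\sum\partial_\mu\partial_\nu H_{\mu\nu}$ is a constant multiple of

$$\int t^{d-1}\big(A\varphi''+(T-A)\varphi'/t\big)\,dt=\int t^{d-2}\varphi'\,(T-dA-tA')\,dt .$$

Consequently $\sum\partial_\mu\partial_\nu H_{\mu\nu}$ has mean zero on every sphere about the origin whenever

$$tA'(t)=T(t)-d\,A(t). \tag{14}$$

Fix a smooth nonincreasing function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

*Proof of Theorem 1.* Suppose first that a scheme has the comparison property at mesh $h$. Then $F$ is injective. Its image is open by invariance of domain, and closed because it is a finite union of polyhedra. So $F$ has a root. By comparison the root is the least feasible point of (2), and hence the only solution of (2) for $p=e$. Thus (b) implies (c).

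(Necessity of (a)) We construct a family in $A_{\kappa_r}$ for which (c) fails. Choose $l\le\lceil r/2\rceil$ with $(\kappa_r-1)\gamma_l=1$. Lemma 1 gives $a\in A_{\kappa_r}$ and a nonzero nonnegative form $g$ of degree $2l$ such that

$$\int_Sg\,\big(\operatorname{tr}a-d\,a(\theta)\big)=2l\int_Sg\,a(\theta). \tag{15}$$

Define

$$G(y)=\chi(|y|)\,g(y)+\beta(|y|),\qquad \beta(t)=-\frac{\int_Sg\,a(\theta)}{\int_Sa(\theta)}\int_0^ts^{2l}\chi'(s)\,ds .$$

The function $G$ is smooth and nonnegative. It equals $g$ for $|y|\le1$ and is a positive constant for $|y|\ge2$.

For $H=Ga$, both sides of (14) equal $2l\,\chi(t)\,t^{2l}\int_Sg\,a(\theta)$. On the left this follows from the definition of $\beta$. On the right it follows from (15) and $\int_S(\operatorname{tr}a-d\,a(\theta))=0$. Hence $\Psi=a:D^2G$ has mean zero on all spheres about the origin. Equivalently, the average of $\Psi(U^Ty)$ over orthogonal matrices $U$ is zero.

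The function $\Psi$ is a finite sum of products of radial functions and polynomials, so its rotations span a finite-dimensional space. By Carathéodory's theorem there are orthogonal $U_1,\dots,U_k$ and positive numbers $\pi_i$ with

$$\sum_i\pi_i\Psi(U_i^Ty)=0\quad\text{for all }y. \tag{16}$$

This persists when every $U_i$ is replaced by $VU_i$ with $V$ orthogonal. For almost every $V$ we then have

$$g(U_i^Ty)>0\quad\text{for all }i\text{ and all }y\in Z^d\setminus\{0\}. \tag{17}$$

Put $a^i=U_iaU_i^T$ and $G^i(y)=\pi_iG(U_i^Ty)$. Then (16) reads $\sum a^i:D^2G^i=0$. The $a^i$ are not all proportional. Otherwise they would be equal, and $\sum G^i$ would be a nonconstant bounded solution of $a^1:D^2u=0$ on $R^d$.

Suppose that this family has a scheme of order $r$ that is LP-solvable for arbitrarily small $h$, and apply Lemma 3. Since $G^i(0)=0$,

$$-J(\rho)=\sum_i\sum_{y\ne0}|z^i(y)|\,G^i(y/\rho), \tag{18}$$

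a sum of nonnegative terms. By (11), $\sum_{|y|\ge2\rho}|z^i(y)|=o(\rho^{-r})$. As $r\ge3$, the second moments are finite, and so $J(\rho)=O(\rho^{-r-2})$.

On the other hand, choose $i$ and $y\ne0$ with $z^i(y)<0$. For $\rho\ge|y|$ the corresponding term of (18) is $\pi_i|z^i(y)|\,g(U_i^Ty)\,\rho^{-2l}$, which is positive by (17). Hence $2l\ge r+2$. This contradicts $l\le\lceil r/2\rceil$, so (c) implies (a).

(Sufficiency of (a)) Let $L=\lceil r/2\rceil$, and let $\Lambda_y$ be the stencil with symbol $2-2\cos(y\cdot\theta)$. By Lemma 1 we may apply Lemma 2 to $f_l=a(\theta)|\theta|^{2l-2}$, $a\in A_\kappa$. With the resulting weights put $B(a)=\sum\mu(y)\Lambda_y$. Expanding the cosines gives

$$\hat B(a)=a(\theta)\,\Gamma(\theta)+O(|\theta|^{2L+2}),\qquad \Gamma(\theta)=\sum_{l=0}^{L-1}(-1)^lc_lR^{l^2}|\theta|^{2l}, \tag{19}$$

where $c_l=2/(2l+2)!$. The factor $\Gamma$ does not depend on $a$, and $\Gamma(0)=1$.

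We cancel this factor with one more Z-matrix. Write

$$1/\Gamma(\theta)=1+\sum_{l=1}^{L-1}(-1)^{l-1}c_l'R^{l^2}|\theta|^{2l}+O(|\theta|^{2L}).$$

If $l$ is a sum of two or more positive integers, their squares add up to less than $l^2$. Hence $c_l'\to c_l$ as $R\to\infty$. For large $R$ the forms $\tfrac12(2l)!\,c_l'|\theta|^{2l}$, $1\le l<L$, therefore stay in fixed compact subsets of the interiors of the $\Sigma_{2l}$. Let $\mu'$ be the weights that Lemma 2 assigns to them, and put

$$P=I+R^{-1}\sum_y\mu'(y)\Lambda_{Ry}.$$

Since $(l-1)^2+2l-1=l^2$, we have $\hat P=1/\Gamma+O(|\theta|^{2L})$. Fix an $R$ large enough for both uses of Lemma 2.

Let $E$ be a polynomial of degree at most $L-1$ in the $\Lambda_y$ of the coordinate unit vectors, chosen so that $\hat E=\Gamma+O(|\theta|^{2L})$. It exists because $\theta_\nu^2$ is a power series in $2-2\cos\theta_\nu$. Define

$$W^0=EP,\qquad W(a)=B(a)P,\qquad W^i=W(a^i).$$

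These stencils satisfy (5), and

$$M^i=Z^iP,\qquad Z^i=E+h^{-2}B(a^i). \tag{20}$$

The support of $E$ lies in $|y|_\infty\le L$, and at the nonzero points of that cube the weights $\mu(y)$ are bounded away from zero. So $Z^i$ is a Z-matrix for all small $h$, uniformly for $a^i\in A_\kappa$. The matrix $P$ is also a Z-matrix. Both have row sums 1.

Any such matrix $Z$ satisfies $(Zz)(j)\le z(j)$ at a point $j$ where $z$ is least. In particular $Q=P^{-1}$ exists and is nonnegative.

Now let $F(x)\ge F(x')$, and put $z=P(x-x')$. Let $z$ be least at $j$, and let $i$ attain the minimum defining $F(x')(j)$. Then $0\le(Z^iz)(j)\le z(j)$. Hence $z\ge0$ and $x-x'=Qz\ge0$, which proves (b). Conditions (3) hold with this $Q$, with $p=s^1=e$, and with the other $s^i$ equal to zero. □

The threshold does not shrink to 1 as the order grows. In each dimension it eventually stops changing.

**Corollary 1.** (i) *For every $d$, the number $\kappa_r$ is independent of $r$ for large $r$, and it always exceeds $1+4/(d-1)$.*

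(ii) *$\kappa_3=\kappa_4$ is the root greater than 1 of $\lfloor d^2/4\rfloor(\kappa-1)^2=8(d+2)\kappa$.*

(iii) *For $d=2$,*

$$\kappa_3=\kappa_4=17+12\sqrt2\approx33.97,\qquad \kappa_5=\kappa_6=13+6\sqrt5\approx26.42,$$

$$\kappa_r=\frac{139+80\sqrt3}{11}\approx25.23\quad\text{for all } r\ge7 .$$

*Proof.* For $l=2$ the minimum in (6) is attained at a square. In the proof of Lemma 1 it is therefore enough to test $g=(\xi|y'|^2-\eta|y''|^2)^2$. Here $y'$ and $y''$ are the components of $y$ in the eigenspaces of 1 and $\kappa$, which have dimensions $b'=d-b$ and $b$. The moments of the chi-square distribution give

$$E[(a(X)-\operatorname{tr}a)g(X)]=4\big(b'(b'+2)\xi^2-bb'(1+\kappa)\xi\eta+\kappa\,b(b+2)\eta^2\big).$$

This is positive definite exactly when $bb'(\kappa-1)^2<8(d+2)\kappa$. The largest value of $bb'$ is $\lfloor d^2/4\rfloor$. This proves (ii) and shows that $\gamma_2>0$. Statement (i) now follows from $\gamma_1=0$ and $\gamma_l<(d-1)/(2l)$.

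For $d=2$ substitute $t=(1-\cos\phi)/2$. By Fejér [11], the largest coefficient of $\cos\phi$ in a nonnegative cosine polynomial of degree $l$ with constant term 1 is $2\cos(\pi/(l+2))$. Therefore

$$\gamma_l=\frac{(l+1)\cos\frac{\pi}{l+2}-l}{2l}.$$

To four places, $\gamma_2,\dots,\gamma_5$ are $0.0303$, $0.0393$, $0.0413$ and $0.0406$. For $l\ge6$ we have $\gamma_l<0.039$, by evaluation when $l\le12$ and by $\gamma_l<1/(2l)$ afterwards. This gives (iii). □

Because $P$ is the same for all $a\in A_\kappa$, the stencils can be changed from row to row.

**Corollary 2.** *Let $r\ge3$ and $\kappa<\kappa_r$. Let the $a^i$ in* (4) *be arbitrary functions with values in $A_\kappa$, and take row $j$ of $M^i$ from $W^0+h^{-2}W(a^i(hj))$. For $h\le h_0$ the program* (2) *with $p=e$ has a unique solution $x$, which is the unique root of* (1). *For every periodic $u\in C^{r+2}$,*

$$\max_j|x(j)-u(hj)|\le\sup\Big|\min_i\,(u-a^i:D^2u-f^i)\Big|+Ch^r\|u\|_{C^{r+2}} .$$

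*The constants $h_0$ and $C$ depend only on $d$, $r$ and $\kappa$.*

*Proof.* We still have $M^i=Z^iP$, where $Z^i$ is a Z-matrix with row sums 1. The comparison property and the first assertion follow as before.

Let $\varepsilon$ be the right side of the estimate, and let $\bar u$ be the vector of grid values of $u$. The stencils have bounded support and bounded weights, so (5) and Taylor's formula give $|F(\bar u)|\le\varepsilon e$. Since $F(x+te)=F(x)+te$, we get $F(\bar u-\varepsilon e)\le F(x)\le F(\bar u+\varepsilon e)$. Comparison finishes the proof. □

Solutions of (4) need not be this smooth, and the estimate gives order $r$ only when they are. Since $C$ does not depend on $k$, it also applies when a continuum of controls is sampled.

A common way to build a scheme is to replace $D^2u$ by one fixed matrix of difference quotients. Then $W^i=W(a^i)$ with $W(a)$ linear in $a$, and we call the scheme *linear*. This restriction lowers the threshold and makes it independent of the order. In the plane it becomes 3.

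**Theorem 2.** *Let $r\ge2$ and $\kappa_0=(d+1)/(d-1)$. If $\kappa>\kappa_0$, some finite family in $A_\kappa$ has no linear scheme of order $r$ that is LP-solvable for arbitrarily small $h$. If $1\le\kappa<\kappa_0$, there is a linear scheme of order $r$ that, for all small $h$ and every finite family in $A_\kappa$, has the comparison property and is LP-solvable with $p=e$.*

*Proof.* (Necessity) Let $\kappa>\kappa_0$. Choose $a^1,\dots,a^k\in A_\kappa$ generating a cone that has $A_{\kappa_0}$ in its interior. Suppose that such a linear scheme exists, and take the $z^i$ from Lemma 3.

If $\sum\lambda_ia^i=0$, then $W^1\sum\lambda_iz^i=0$ by (ii). Since $\hat W^1$ is analytic and not identically zero, $\sum\lambda_iz^i=0$. So there is a linear map $a\mapsto z_a$ with $z_{a^i}=z^i$. Every $a\in A_{\kappa_0}$ is a strictly positive combination of the $a^i$. By (i), $z_a(y)\le0$ for $y\ne0$, and there is a fixed $y_0\ne0$ at which the inequality is strict for all these $a$.

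Let

$$H(y)=\chi(|y|)\big(\kappa_0|y|^2I-(\kappa_0-1)yy^T\big)-I\int_0^{|y|}s^2\chi'(s)\,ds .$$

Both sides of (14) equal $2t^2\chi(t)$, because $(d-1)(\kappa_0-1)=2$. The function $\sum\partial_\mu\partial_\nu H_{\mu\nu}$ is radial, so it vanishes. Write $H=\sum G^ia^i$, where each $G^i$ is a fixed linear function of $H$. Then the $G^i$ satisfy the hypotheses of Lemma 3(iii), and

$$J(\rho)=\sum_yz_{H(y/\rho)}(y).$$

Now $H(0)=0$, and $H(y)$ is a positive multiple of a matrix in $A_{\kappa_0}$ for $y\ne0$. So all terms are nonpositive. For $\rho\ge|y_0|$ the term at $y_0$ is a negative constant times $\rho^{-2}$. This contradicts (11).

(Sufficiency) Let $\kappa<\kappa_0$ and $L=\lceil r/2\rceil$. Applying (8) to $g(y)=(y\cdot\theta)^{2l}$, and calling the integration variable $\sigma$, gives

$$a(\theta)|\theta|^{2l-2}=\frac{C_{l,d}}{(2l)!}\int_S(\sigma\cdot\theta)^{2l}\big((2l+d)a(\sigma)-\operatorname{tr}a\big). \tag{21}$$

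For $a\in A_\kappa$ the last factor is at least $d+1-(d-1)\kappa>0$.

The form $|\theta|^{2L+2}$ is interior to $\Sigma_{2L+2}$. For a large cube of lattice points $Y$ it is therefore a strictly positive combination of the $(y\cdot\theta)^{2L+2}$, $y\in Y$. Pairing with forms turns this into a quadrature formula for $\int_S$ with positive weights and nodes $y/|y|$, exact for even polynomials of degree at most $2L+2$.

Applied to (21), this formula supplies the positive weights $\omega_{l,y}$ in the proof of Lemma 2 as linear functions of $a$. The correction (10) preserves linearity. The sufficiency proof of Theorem 1, with $P=I$ if $L=1$, now produces a linear scheme. □

The stencils given by Lemma 2 are wide. For moderate $\kappa$ small ones suffice.

**Example 1.** Let $d=2$, $\kappa=2$ and $a(\theta)=\alpha\theta_1^2+2\zeta\theta_1\theta_2+\beta\theta_2^2$. Put $\delta=(\alpha+\beta)/120$ and $B(a)=\sum\mu(y)\Lambda_y$, with the following weights.

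| $y$ | $\mu(y)$ |
|---|---|
| $(1,0)$ | $(\alpha-\beta)/3+14\delta$ |
| $(0,1)$ | $(\beta-\alpha)/3+14\delta$ |
| $(1,\pm1)$ | $(\alpha+\beta)/6\pm\zeta/2-8\delta$ |
| $(2,0)$ | $\alpha/12-2\delta$ |
| $(0,2)$ | $\beta/12-2\delta$ |
| $(2,\pm1),\ (1,\pm2)$ | $\delta$ |

Direct expansion gives $\sum\mu(y)(y\cdot\theta)^2=a(\theta)$ and $\sum\mu(y)(y\cdot\theta)^4=2a(\theta)|\theta|^2$. Hence (19) holds with $L=2$ and $\Gamma=1-|\theta|^2/6$.

For $a\in A_2$ we have $|\alpha-\beta|\le(\alpha+\beta)/3$ and $|\zeta|\le(\alpha+\beta)/6$. All the weights are therefore positive, and the first two are at least $1/90$. Take

$$P=I+\tfrac16(\Lambda_{(1,0)}+\Lambda_{(0,1)}),\qquad E=I-\tfrac16(\Lambda_{(1,0)}+\Lambda_{(0,1)}).$$

For $N\ge5$ the matrices $Z^i$ in (20) are Z-matrices. Thus (20) is a linear scheme of order four, solved by minimizing $e^Tx$ in (2).

**Example 2.** Let $\kappa=17+12\sqrt2$, and consider the four matrices

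$$\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\qquad\frac12\begin{pmatrix}\kappa+1&\pm(\kappa-1)\\ \pm(\kappa-1)&\kappa+1\end{pmatrix}.$$

They are the rotations of the first by multiples of $\pi/4$. They are diagonally dominant, so the usual second-order monotone scheme on the nine-point neighborhood is LP-solvable.

For the first matrix, (15) holds with $l=2$ and $g=((3+2\sqrt2)y_1^2-y_2^2)^2$. The function $\Psi$ has only even angular frequencies up to 6, so (16) holds for these four rotations with equal weights. The rotated forms $g$ vanish only on lines of slope $\pm\sqrt2\pm1$, so (17) holds too. Hence every scheme of order three or more for this family, however wide its stencils, fails on all sufficiently fine grids to be LP-solvable or to have the comparison property.

These results fix the scope of conditions (3) for translation-invariant periodic schemes and the classes $A_\kappa$. They do not treat boundary conditions, or schemes whose stencils vary from node to node even when the coefficients are constant. Theorem 2 leaves the single value $\kappa=\kappa_0$ undecided. It would be useful to have a criterion for each individual family $a^1,\dots,a^k$, and to know how fast the stencils must widen as $\kappa$ approaches $\kappa_r$.
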